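# Information Leakage in Bayesian Active Learning with Noisy Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian active learning with correlated tests, the outcomes depend on a hidden root-cause, but only a function of it, the target, is wanted. We ask how much a policy must learn about the root-cause in order to predict the target, and whether noise can lower this *leakage*. Noise never lowers the number of tests needed. We show that it can nevertheless lower the leakage from almost the whole entropy of the root-cause to a constant.

Our main result limits this effect. At any fixed noise rate, a policy that chooses among $m$ tests and leaks $L$ nats can be replaced by a noise-free decision tree with nearly the same error. The logarithm of the size of this tree, and hence its leakage, is $O\big((L+1)^2(L+1+\log\log m)\big)$. The bound does not depend on the number of root-causes or on the length of the policy. The doubly logarithmic dependence on $m$ is optimal, and the exponent of $L$ cannot be lowered below two. We also determine the optimal exponent of the dependence on the noise level.

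## 1 Introduction

Many diagnostic problems have two layers. A root-cause $\Theta$, such as a patient's condition, governs the test outcomes. The quantity of interest is a coarser target $Y=r(\Theta)$, such as the right treatment. Golovin et al. (2010) and Bellala et al. (2010) studied this problem with exact tests. Chen, Hassani and Krause (2016) added independent, persistent noise and proved that their ECED algorithm uses a near-optimal number of tests.

The model makes it possible to find $Y$ without finding $\Theta$. This matters for privacy as well as cost: a patient may want the right treatment without disclosing their full condition. The number of tests is a poor measure of disclosure, since a long sequence of predictable outcomes discloses almost nothing. We therefore study the mutual information between $\Theta$ and everything the tester sees.

For cost and accuracy, noise is only a handicap (cf. Chen et al., 2016, Lemma 7). A tester who has exact outcomes can add the noise herself. This argument fails for leakage, because she has then already seen the exact outcomes. So we ask: *can noisy tests determine the target while revealing less than any use of the same tests without noise, and by how much?*

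**Our Contribution.** Let $m$ be the number of tests, and let $c=\min_e(1-2\epsilon_e)^2$ be the noise parameter of Chen et al. We exhibit three separations (§5).

| Noise | Leakage achievable with noise | Leakage necessary without noise |
|---|---|---|
| rate $1/4$ | $O(1)$ | $\Omega(\log\log m)$, nearly all of $H(\Theta)$ |
| rate $1/4$ | $O(\log m)$ | $\Omega(\log^2 m)$ |
| $c\to0$ | $O(\log(1/c))$ | $\Omega(c^{-1/2}\log(1/c))$ |

The second is an ordinary screening problem, in which noise conceals incidental findings. The third adapts an example of Ben-David and Blais (2020).

Our main theorem shows that no separation is much larger than a combination of these three (§3, §4). Every policy with leakage $L$ can be converted to an exact decision tree with leakage
$$\mathrm{poly}(L+1)\cdot c^{-1/2}\big(\log\log m+\log(1/c)\big).$$
Direct simulation gives $\log m$ in place of $\log\log m$. The dependence on $m$ and the exponent of $c$ are optimal. We do not determine the exponent of $L$, which lies between $2$ and $3$. Full proofs are in the appendices.

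## 2 Preliminaries and Problem Statement

**The Basic Model.** The root-cause $\Theta$ has a known prior $\mu$ on $n$ values, and $Y=r(\Theta)$. There are $m\ge3$ tests. Test $e$ has an *exact value* $x_e(\Theta)\in\{0,1\}$. Its outcome is this value flipped with probability $\epsilon_e\in[0,1/2)$. The flips are independent of each other and of $\Theta$. Put $\gamma_e=1-2\epsilon_e$, so that $c=\min_e\gamma_e^2$. Noise is persistent, so no test is performed twice. An instance may contain several copies of a test, with independent flips.

**Problem Statement.** A policy $\pi$ chooses tests adaptively, stops with a history $\psi$ of tests and outcomes, and outputs a prediction $\hat y$. Using natural logarithms, define
$$\mathrm{err}(\pi)=\mathbb P[\hat y\ne Y],\qquad \mathrm{leak}(\pi)=I(\Theta;\psi).$$
The leakage beyond the target, $I(\Theta;\psi\mid Y)$, differs from this by at most $H(Y)$.

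Policies are deterministic. The tester's own coins cannot play the role of noise, because she sees them. Tossing coins merely averages the errors and leakages of deterministic policies.

### 2.1 Special Case: Exact Tests

An *exact policy* observes the values $x_e(\Theta)$ themselves. It is a decision tree $T$, and its leakage is the entropy of the leaf reached. If $\mathrm{size}(T)$ is the number of leaves, then
$$\mathrm{leak}(T)\le\ln\mathrm{size}(T).$$
We compare noisy and exact policies for the same prior, target and functions $x_e$.

## 3 The SKIP Algorithm

Fix a noisy policy $\pi$ with leakage $L$. The following quantities for step $t$ are determined by the first $t-1$ outcomes.

- $\mu_t$ is the current posterior. The next test is $e_t$, with parameters $\epsilon_t,\gamma_t$.
- $b_t$ is the more likely value of $x_{e_t}$ under $\mu_t$.
- $A_t=\{\theta:x_{e_t}(\theta)\ne b_t\}$, and $p_t=\mu_t(A_t)\le1/2$.
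- $I_t$ is the mutual information between $\Theta\sim\mu_t$ and the next outcome.

Let $z_t=1$ if the outcome differs from $b_t$, and $z_t=0$ otherwise. Its predictive law $q_t$ has $q_t(1)=\epsilon_t+\gamma_tp_t$. The chain rule gives $L=\mathbb E\sum_tI_t$.

**Direct Simulation.** A noisy outcome can be generated by performing the exact test with probability $\gamma_t$ and tossing a fair coin otherwise. Call it a *hit* when the exact test is performed and $\Theta\in A_t$. Lemma 2 below implies that the expected number of hits is at most $L/\sqrt c$. However, the position of each hit can carry $\log m$ bits. In the noisy run, false positives conceal this position.

**The SKIP Algorithm.** Hits are expensive when $p_t$ is small. SKIP does not perform such tests, and gives $\pi$ an invented outcome instead. For $\eta\in(0,1/10]$, set
$$\Lambda=\frac{L+1}{\eta},\quad B=e^{\Lambda},\quad N=\frac{\Lambda}{\sqrt c},\quad G=\frac{B^8\ln m}{c},\quad J=\Big\lceil\frac{2\Lambda}{\eta}\Big\rceil.$$
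The intervals $[G^{-j-1},G^{-j})$ are disjoint. We can therefore choose $\tau\in\{G^{-1},\dots,G^{-J}\}$ such that
$$\mathbb E\sum_t I_t\,\mathbf 1\{\tau/G\le p_t<\tau\}\le L/J\le\eta^2/2.\tag{1}$$

> **Algorithm 1: SKIP.** Run $\pi$ on a simulated history, computing $\mu_t,p_t,q_t,I_t$ as if that history were real. At step $t$:
>
> 1. If $I_1+\dots+I_t>\Lambda$, abort.
> 2. If $p_t<\tau$, draw $z_t\sim q_t$ without performing a test.
> 3. If $p_t\ge\tau$, then with probability $\gamma_t$ perform the exact test and set $z_t=\mathbf 1\{\Theta\in A_t\}$. Otherwise let $z_t$ be a fair bit.
> 4. If more than $N$ hits have occurred, or $q_t(z_t)=0$, abort.
>
> Output the prediction of $\pi$, or an arbitrary value after an abort.

**Theorem 1.** *Let $\pi$ have leakage $L$, and let $\eta\in(0,1/10]$. For some fixed value of its coins, SKIP is an exact policy $T$ with $\mathrm{err}(T)\le\mathrm{err}(\pi)+10\eta$ and*
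$$\mathrm{leak}(T)\le\ln\mathrm{size}(T)=O\!\left(\frac{(L+1)^2}{\eta^3\sqrt c}\Big(\frac{L+1}{\eta}+\ln\ln m+\ln\frac1c\Big)\right).$$

For constant $L$, $\eta$ and $c$, the tree has only $(\log m)^{O(1)}$ leaves. An equally accurate tree of that size can then be found by exhaustive search in quasi-polynomial time, without knowing $\pi$.

In the proof, copies of a test with the same noise rate count only once toward $m$. The theorem therefore also covers repeatable tests. For these, majority voting reproduces any exact tree with arbitrarily small extra error and leakage. Thus the least leakage and the logarithm of the least tree size are polynomially related, up to the error slack and the stated factors in $m$ and $c$.

## 4 Theoretical Analysis

The skipped tests may carry a large share of the information that $\pi$ collects. Their outcomes also steer its later choices. So the joint law of root-cause and history under SKIP can be far from the real one. We show that the accuracy is preserved all the same. All expectations in this section refer to the real run of $\pi$.

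**The Information in One Step.**

**Lemma 2.** *Always $I_t\ge\gamma_t^2p_t$. If $p_t,\epsilon_t\le B^{-2}$, then $I_t\ge\Lambda p_t$.*

We divide the steps into four types:

- *heavy*, if $p_t\ge\tau$;
- *middle*, if $\tau/G\le p_t<\tau$;
- *sharp*, if $p_t<\tau/G$ and $\epsilon_t\le B^{-2}$;
- *faint*, if $p_t<\tau/G$ and $\epsilon_t>B^{-2}$.

A history is *within budget* if $\sum_tI_t\le\Lambda$. By Lemma 2, it then has at most $K=\Lambda/(c\tau)$ heavy steps.

**Factoring the Posterior.** Let $P_t(\cdot\mid\theta)$ be the law of $z_t$ under root-cause $\theta$, and put
$$\lambda_t(\theta)=\frac{P_t(z_t\mid\theta)}{q_t(z_t)}.$$
Bayes' rule reads $\mu_{t+1}=\mu_t\lambda_t$. Let $u_t$, $v_t$ and $w_t$ be the products of $\lambda_s$ over the steps $s<t$ that are, respectively, heavy, middle or sharp, and faint. Then
$$\mu_t=\mu\,u_tv_tw_t.$$
Write $u,v,w$ for the final products. Skipping tests amounts to deleting the factors $v$ and $w$. The first deletion is harmless.

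**Lemma 3.** $\mathbb E\big(1-1/v(\Theta)\big)_+\le3\eta$.

**Averaging Out the Faint Steps.** The factor $w$ need not be close to $1$. However, it barely raises the mass of any fixed set of root-causes, and this holds for many sets at once. Call $\theta$ *alive at step $t$* if $u_s(\theta)v_s(\theta)\ge1/B$ for all $s\le t$. Call it *alive* if this holds throughout, including for the final products.

**Lemma 4.** *Let $\mathcal S$ be a fixed family of sets of root-causes, with $\emptyset\in\mathcal S$ and $\ln|\mathcal S|\le4K\ln m$. There is a function $Z(\psi)\ge0$ with $\mathbb EZ\le2\eta/B$ such that, on every history within budget,*
$$\sum_{\theta\in S,\ \theta\text{ alive}}\mu(\theta)w(\theta)\le\mu(S)+Z\qquad\text{for all }S\in\mathcal S.$$

The sets that matter for accuracy are essentially the level sets of $u$. They depend on the faint outcomes, but each is described by the names of at most $K$ tests, which takes $O(K\log m)$ bits. This is why a gap of order $\log m$ between heavy and faint steps suffices. A hit then has only $K$ possible positions, so it leaks at most about $\ln K$. This gives the second logarithm.

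## 5 When Noise Helps

**Theorem 5.** *Fix $\delta\in(0,1/2)$.*

*(a) For all $d\ge2$ and $k\ge1$ there is an instance with $n=kd^2$ equally likely root-causes, $d$ targets and noise rate $1/4$, in which a noisy policy has error at most $\delta$ and leakage $O(\log(d/\delta))$. Every exact policy satisfies*
$$\mathrm{leak}(T)\ge\big(1-\mathrm{err}(T)-1/d\big)\ln(n/d).$$
*For fixed $d$ and $\delta$, this instance has $\ln\ln m=\ln n+O(1)$.*

*(b) For all large $k$ there is an instance with $k$ equally likely targets, $m=O(k\log k)$ and noise rate $1/4$, in which a noisy policy has error at most $\delta$ and leakage $O_\delta(\log k)$. Every exact policy with error at most $1/2$ leaks $\Omega(\log^2k)$.*

*(c) For arbitrarily small $c$ there is an instance with $\ln\ln m=O(\log(1/c))$, in which a noisy policy has error at most $\delta$ and leakage $O(\log(1/c))$. Every exact policy with error at most $1/4$ leaks $\Omega(c^{-1/2}\log(1/c))$.*

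In (a), the tester ends up holding a key without knowing which of her many guesses it is. She uses all the guesses at once to select the final tests. This shows that $\ln\ln m$ in Theorem 1 cannot be replaced by $o(\ln\ln m)$, whatever the dependence on $L$.

In (b), screening with exact tests uncovers about $\log k$ irrelevant abnormalities, each worth about $\log k$ bits. With noise, the total leakage is within a constant factor of $H(Y)$. This shows that the exponent of $L$ is at least $2$.

Part (c) shows that the exponent $1/2$ of $1/c$ cannot be reduced in any bound of the form given by Theorem 1.

## 6 Related Work

**Active learning with noise.** Chen et al. (2016), Gan et al. (2021) and Jia et al. (2023) bound the number of noisy tests relative to an optimal policy. These guarantees do not compare leakage with its optimum. Private sequential learning (Xu et al., 2019) hides the answer from an eavesdropper who sees only the queries. In our problem the root-cause is hidden from the tester, who sees everything.

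**Information complexity.** Agarwal et al. (2026) study the information complexity of randomized decision trees. Test noise resembles private randomness in a communication protocol. Brody et al. (2013) and Braverman and Garg (2014) bound the information cost of making such randomness public when the number of rounds is bounded. Their parties may send arbitrary functions of their inputs. Theorem 1 uses only the given tests and allows any number of rounds. We know of no earlier simulation of this kind.

**Noisy queries.** Gavinsky et al. (2019) and Ben-David and Blais (2020) show that weak queries can outperform exact ones when a query of bias $\gamma$ is charged $\gamma^2$. Direct simulation is standard in that setting. Theorem 5(c) adapts the approximate index function of Ben-David and Blais. At a constant noise rate their measure permits only a constant-factor gain, whereas parts (a) and (b) give unbounded gains in leakage.

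**Borrowed ideas.** Part (a) combines randomized response on a unary encoding (Warner, 1965; Erlingsson et al., 2014) with a masked target. Masking appears in the masked parity problem of Kasiviswanathan et al. (2011), and in the treasure hunt that Chen et al. adapt from Golovin et al. Choosing a nearly empty range of scales, as in (1), is a standard device. A union bound over the names of later queries also appears in Fourier bounds for decision trees (Tal, 2020).

## 7 Conclusion

Noise can let a tester find the target while learning far less about the root-cause than exact tests would force her to learn. At a fixed noise rate, the advantage is at most polynomial, apart from a factor $\log\log m$ that is necessary. Two questions remain. One is whether the cubic dependence on $L$ can be made quadratic. The other is whether a bound polynomial in $L$ and $\log m$ holds with no dependence on $c$.

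## References

- A. Agarwal, S. Ben-David, E. Blais. The information complexity of decision trees. arXiv:2609.12164, 2026.
- G. Bellala, S. Bhavnani, C. Scott. Extensions of generalized binary search to group identification and exponential costs. NIPS, 2010.
- S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.
- M. Braverman, A. Garg. Public vs private coin in bounded-round information. ICALP, 2014.
- J. Brody, H. Buhrman, M. Koucký, B. Loff, F. Speelman, N. Vereshchagin. Towards a reverse Newman's theorem in interactive information complexity. CCC, 2013.
- Y. Chen, S. H. Hassani, A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334, 2016.
- Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS, 2014.
- K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS, 2021.
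- D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.
- D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. NIPS, 2010.
- S. Jia, F. Navidi, V. Nagarajan, R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357, 2023.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS, 2020.
- S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. JASA, 1965.
- J. Xu, K. Xu, D. Yang. Optimal query complexity for private sequential learning against eavesdropping. arXiv:1909.09836, 2019.

## A Proofs for the SKIP Algorithm

We use throughout that $\Lambda\ge1/\eta\ge10$. In particular, $2/B\le\eta$ and $8\Lambda^4\le B^2$.

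### A.1 Proof of Lemma 2: The Information in One Step

Drop the index $t$ and write $q=q_t(1)$. With $\mathrm{kl}$ denoting binary relative entropy,
$$I=p\,\mathrm{kl}(1-\epsilon\,\|\,q)+(1-p)\,\mathrm{kl}(\epsilon\,\|\,q).$$
Here $1-\epsilon-q=\gamma(1-p)$ and $q-\epsilon=\gamma p$. Pinsker's inequality gives $I\ge2\gamma^2p(1-p)\ge\gamma^2p$.

If $p,\epsilon\le B^{-2}$, then $q\le2e^{-2\Lambda}$, and
$$\mathrm{kl}(1-\epsilon\,\|\,q)\ge(1-\epsilon)\ln(1/q)-\ln2\ge\Lambda.\qquad\blacksquare$$

### A.2 Proof of Lemma 3: Middle and Sharp Steps

**Lemma 6.** *Mark some steps by a rule that depends only on the preceding outcomes. Let $F$ be the product of $\lambda_t(\Theta)$ over the marked steps, and let $D=\mathbb E\sum_{t\text{ marked}}I_t$. Then:*

1. *some partial product is below $1/B$ with probability at most $1/B$;*
2. *$\mathbb P[F>B]\le\eta$;*
3. *$\mathbb E(1-1/F)_+\le\sqrt{2D}$.*

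*Proof.* Given $\Theta$ and the past, the mean of $1/\lambda_t(\Theta)$ is at most $\sum_zq_t(z)=1$. The reciprocals of the partial products thus form a nonnegative supermartingale starting at $1$. The maximal inequality gives part 1, and we also get $\mathbb E[1/F]\le1$.

Next, $\mathbb E\ln F=D\le L$. The negative part of $\ln F$ is at most $1/F$, so $\mathbb E(\ln F)_+\le L+1$. Markov's inequality gives part 2.

Finally, $\ln F+1/F-1\ge\frac12(1-1/F)_+^2$ for all $F>0$. Taking expectations and applying Cauchy–Schwarz gives part 3. ∎

*Proof of Lemma 3.* Write $v(\Theta)=v'v''$, where $v'$ comes from the middle steps and $v''$ from the sharp steps. By (1) and Lemma 6, $\mathbb E(1-1/v')_+\le\eta$.

Sharp steps have $p_t,\epsilon_t\le B^{-2}$, so Lemma 2 gives
$$\mathbb E\sum_{t\text{ sharp}}p_t\le L/\Lambda\le\eta.$$
Hence $\Theta$ lies in $A_t$ at some sharp step with probability at most $\eta$.

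Suppose this does not happen. For $\theta\notin A_t$ we have $q_t(z)\ge(1-p_t)P_t(z\mid\theta)$. Therefore
$$1/v''\ge\prod_{t\text{ sharp}}(1-p_t)\ge1-\sum_{t\text{ sharp}}p_t.$$
It follows that $\mathbb E(1-1/v'')_+\le2\eta$. Combine the two bounds using $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$. ∎

### A.3 Proof of Lemma 4: Faint Steps

Put $\sigma=\tau/G$ and fix $S\in\mathcal S$. If step $t$ is faint and $I_1+\dots+I_t\le\Lambda$, define
$$\Delta_t=\sum_{\theta\in S,\ \text{alive at }t}\mu(\theta)w_t(\theta)\big(\lambda_t(\theta)-1\big).$$
Otherwise set $\Delta_t=0$. Everything here except $\lambda_t$ is determined by the past. At a faint step both outcomes have positive probability, so $\lambda_t(\theta)$ has conditional mean $1$. Thus the $\Delta_t$ are martingale differences with respect to the history. Let $M(S)=\sum_t\Delta_t$.

The alive set only shrinks, and $w_t$ changes only at faint steps. On a history within budget, this gives
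$$\sum_{\theta\in S,\ \text{alive}}\mu(\theta)w(\theta)\le\mu(S)+M(S).$$
Take $Z=\max_{S\in\mathcal S}M(S)$, which is nonnegative because $\emptyset\in\mathcal S$. It remains to bound $\mathbb EZ$.

We have
$$\lambda_t(\theta)-1=\pm\frac{\gamma_t\big(\mathbf 1_{A_t}(\theta)-p_t\big)}{q_t(z_t)},$$
where the sign depends only on $z_t$. Root-causes alive at step $t$ satisfy $\mu w_t\le B\mu_t$. Their total weight $\mu w_t$ is therefore at most $Bp_t$ inside $A_t$, and at most $B(1-p_t)$ outside. These two parts contribute with opposite signs, so
$$|\Delta_t|\le\frac{B\gamma_tp_t}{q_t(z_t)}.$$
At a faint step, $p_t<\sigma$, and $q_t(z)\ge\epsilon_t>B^{-2}$ for both $z$. With Lemma 2, this yields
$$|\Delta_t|\le B^3\sigma,\qquad \mathbb E[\Delta_t^2\mid\text{past}]\le2B^4\gamma_t^2p_t^2\le2B^4\sigma I_t.$$
On every path, the conditional variances sum to at most $V=2B^4\sigma\Lambda$.

Let $H=4K\ln m$ and $\alpha=BH/\eta$. The definitions of $K$ and $G$ give $H\sigma=4\Lambda/B^8$. Hence $\alpha|\Delta_t|\le4\Lambda^2/B^4\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\alpha M(S)}\le e^{\alpha^2V}$. Summing over $S$ and applying Jensen's inequality,
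$$\mathbb EZ\le\frac H\alpha+\alpha V=\frac\eta B+\frac{8\Lambda^2}{\eta B^3}\le\frac{2\eta}B.\qquad\blacksquare$$

### A.4 Proof of Theorem 1: Accuracy and Size

**The accuracy of SKIP.** Consider a complete history $\psi$ that has positive probability under $\pi$. Let $\kappa_\psi(\theta)$ be the probability that line 3 of SKIP, applied at the heavy steps of $\psi$ with root-cause $\theta$, produces the recorded outcomes and at most $N$ hits. Write
$$\kappa_\psi(\theta)=\phi(\theta)\prod_{t\text{ heavy}}P_t(z_t\mid\theta),\qquad 0\le\phi\le1,$$
and define
$$g(\theta)=u(\theta)\,\phi(\theta)\,\mathbf 1\{r(\theta)=\hat y\}.$$

If $\psi$ is within budget, then under $\theta$ SKIP produces $\psi$ without aborting with probability
$$\kappa_\psi(\theta)\prod_{t\text{ not heavy}}q_t(z_t)=\mathbb P[\psi]\,u(\theta)\phi(\theta).$$
Here we used $\mathbb P[\psi]=\prod_tq_t(z_t)$. Consequently,
$$1-\mathrm{err}(\mathrm{SKIP})\ge\mathbb E\Big[\mathbf 1\{\text{within budget}\}\sum_\theta\mu(\theta)g(\theta)\Big].\tag{2}$$

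**The accuracy of $\pi$.** Generate the noise of the real run by direct simulation. Then $\phi(\Theta)$ is the conditional probability, given $(\Theta,\psi)$, that the heavy steps contain at most $N$ hits. By Markov's inequality and Lemma 2,
$$\mathbb E[1-\phi(\Theta)]\le\frac1N\,\mathbb E\sum_t\gamma_tp_t\le\frac{L}{N\sqrt c}\le\eta.\tag{3}$$

Call a target value *common* if its prior probability is at least $B^{-2}$. Call $\psi$ *good* if it is within budget and $\hat y$ is common. Let $\mathcal E$ be the event that $\psi$ is good, $\hat y=Y$, $u(\Theta)\le B$, and $\Theta$ is alive. A correct prediction can fall outside $\mathcal E$ in four ways.

- The budget is exceeded. This has probability at most $L/\Lambda\le\eta$.
- $u(\Theta)>B$. This has probability at most $\eta$, by Lemma 6.
- $\Theta$ is not alive. This has probability at most $1/B$, by Lemma 6.
- $\hat y=Y$ is not common. By Lemma 6, $(uvw)(\Theta)>B$ has probability at most $\eta$. The root-causes with $r(\theta)=\hat y$ and $uvw\le B$ have posterior mass at most $B\cdot B^{-2}$. So this case has probability at most $\eta+1/B$.

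Thus $\mathbb P[\mathcal E]\ge1-\mathrm{err}(\pi)-4\eta$. Together with (3) and Lemma 3, this gives
$$1-\mathrm{err}(\pi)-8\eta\le\mathbb E\big[\mathbf 1_{\mathcal E}\,\phi(\Theta)\min\{1,1/v(\Theta)\}\big].$$
Given $\psi$, the law of $\Theta$ is $\mu uvw$, and $g(\Theta)\le B$ on $\mathcal E$. Bounding the minimum by $1/v$, we obtain
$$1-\mathrm{err}(\pi)-8\eta\le\mathbb E\Big[\mathbf 1\{\psi\text{ good}\}\sum_{\theta\text{ alive}}\mu(\theta)w(\theta)\min\{g(\theta),B\}\Big].\tag{4}$$

**Removing the factor $w$.** Let $\mathcal S$ consist of $\emptyset$ and all sets $\{\theta:g(\theta)>s\}$, over all good $\psi$ and all $s\ge0$. Each has the form
$$\{\theta:r(\theta)=\hat y,\ \kappa_\psi(\theta)>s'\}.$$
The function $\kappa_\psi$ is determined by the list of triples $(e_t,b_t,z_t)$ at heavy steps. There are at most $(4m+1)^K$ such lists. Each $\kappa_\psi$ depends on $\theta$ through at most $K$ exact values, so it has at most $2^K$ nonempty level sets. There are at most $B^2$ common targets. Since $2\Lambda+\ln2\le K$ and $m\ge3$,
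$$\ln|\mathcal S|\le K\ln(8m+2)+2\Lambda+\ln2\le4K\ln m.$$

Now write $\min\{g,B\}=\int_0^B\mathbf 1\{g>s\}\,ds$ and apply Lemma 4 to each level set. For good $\psi$,
$$\sum_{\theta\text{ alive}}\mu(\theta)w(\theta)\min\{g(\theta),B\}\le\sum_\theta\mu(\theta)g(\theta)+BZ.$$
With (2) and (4), this proves $\mathrm{err}(\mathrm{SKIP})\le\mathrm{err}(\pi)+10\eta$.

**The size of the tree.** Fix the coins so that the error is at most its average, and let $T$ be the resulting tree. Each path performs at most $K$ tests and has at most $N+1$ hits. The positions of the hits among the performed tests determine the path. Hence $\mathrm{size}(T)\le(K+1)^{N+1}$. Since $K\le\Lambda G^J/c$,
$$\ln\mathrm{size}(T)=O(NJ\ln G)=O\!\left(\frac{\Lambda^2}{\eta\sqrt c}\Big(\Lambda+\ln\ln m+\ln\frac1c\Big)\right).\qquad\blacksquare$$

## B Instances Where Exact Tests Reveal More

Parts (a) and (b) use the following bound at noise rate $1/4$:
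$$\mathrm{leak}(\pi)\le\mathbb E\big[\text{number of performed tests with exact value }1\big].\tag{5}$$
To prove it, let $P_0$ be the law of the history when all exact values are $0$. Then $I(\Theta;\psi)\le\mathbb E\,\mathrm{KL}(P_{\psi\mid\Theta}\,\|\,P_0)$. By the chain rule, each performed test with exact value $1$ contributes $\frac12\ln3<1$, and the others contribute nothing.

### B.1 Proof of Theorem 5(a): A Key That Is Used but Never Seen

Let $\Theta=(Y,i,s)$ be uniform on $\mathbb Z_d\times[k]\times\mathbb Z_d$. There are two kinds of tests:

- a *key test* $\mathbf 1\{i=j,\ s=a\}$ for each $(j,a)\in[k]\times\mathbb Z_d$;
- a *lock test* $\mathbf 1\{Y+s=f(i)\}$ for each function $f:[k]\to\mathbb Z_d$.

Each has $R$ copies, where $R$ is the least odd integer with $R\ge8\ln(2d/\delta)$. Thus $m=R(kd+d^k)$. By Hoeffding's inequality, a majority vote over the copies errs with probability at most $\delta/(2d)$.

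**With noise.** Perform all key tests. For each $j$, let $f(j)$ be the first $a$ for which key test $(j,a)$ has a positive majority, or $0$ if there is none. Then perform the lock tests $f+y$ for all $y\in\mathbb Z_d$. Output a value $y$ with a positive majority, if there is one.

With probability at least $1-\delta$, the $d$ key votes with $j=i$ and the $d$ lock votes are all correct. In that case $f(i)=s$, and the output is $Y$.

On every history and for every root-cause, exactly $2R$ performed tests have exact value $1$. By (5), the leakage is at most $2R$. In fact, any two root-causes give each history probabilities within a factor $3^{4R}$. So the policy is even differentially private, with a parameter independent of $k$.

**Without noise.** The pair $(i,Y+s)$ determines every lock test, and it is independent of $Y$. It also determines the path of $T$ on which all key tests answer $0$. So the probability of predicting correctly without seeing a positive key test is at most $1/d$.

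Hence $T$ sees a positive key test with probability at least $1-\mathrm{err}(T)-1/d$. Every such leaf fixes $(i,s)$, and so has probability at most $d/n$. The bound on the entropy of the leaf follows. ∎

### B.2 Proof of Theorem 5(b): Screening with Incidental Findings

Let $Y$ be uniform on $[k]$. Put $R=\lceil144\ln k\rceil$ and $\rho=(\ln k)/k$. Let $U$ be an independent $k\times R$ array of independent Bernoulli($\rho$) bits, and let $\Theta=(Y,U)$. Test $(j,\ell)$ has exact value $1$ if $j=Y$, and $U_{j\ell}$ otherwise.

**With noise.** Put $a=\lceil\log_3(2/\delta)\rceil$. Read each row from left to right, scoring $+1$ for a positive outcome and $-1$ for a negative one. Discard the row if its score reaches $-a$. Output a surviving row, if there is one.

Row $Y$ is discarded with probability at most $3^{-a}\le\delta/2$. In any other row the increments are independent, with mean at most $-1/3$ for large $k$. Such a row survives with probability at most
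$$\exp\!\Big(-\frac{(R/3-a)^2}{2R}\Big)\le k^{-2}.$$
The error is therefore at most $\delta/2+1/k\le\delta$.

By Wald's identity, each row other than $Y$ uses at most $3a$ tests in expectation. Each of these has exact value $1$ with conditional probability $\rho$. By (5), the leakage is at most $R+3a\ln k$.

**Without noise.** Let $T$ have error at most $1/2$. Its *null run* is its run on the array $U$. This run is independent of $Y$, and it agrees with the real run until row $Y$ is first tested.

Put $h=\lfloor k/4\rfloor$. Suppose the null run tests fewer than $h$ rows. Then the real run can be correct only if $Y$ is one of those rows or is the null prediction. This has conditional probability at most $1/4$. So the null run tests at least $h$ rows with probability at least $1/4$.

The first bit read in each new row is a fresh Bernoulli($\rho$) variable. Among $h$ such variables, at least $(\ln k)/5$ equal $1$ with probability $1-o(1)$. Independently of the null run, $Y$ avoids its first $h$ rows with probability at least $3/4$. Thus, with probability at least $\frac34(\frac14-o(1))\ge\frac16$, the real leaf records positive values in at least $(\ln k)/5$ distinct rows.

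At most one of these rows is $Y$, so such a leaf has probability at most $\rho^{(\ln k)/5-1}$. Therefore
$$\mathrm{leak}(T)\ge\frac16\Big(\frac{\ln k}5-1\Big)\ln\frac1\rho=\Omega(\log^2k).\qquad\blacksquare$$

### B.3 Proof of Theorem 5(c): An Approximate Address

We use the values $\pm1$ for bits. Take $k$ large and put $h=4\sqrt{k\ln k}$. The root-cause consists of independent fair bits: the target $Y$, an address $a\in\{\pm1\}^k$, and a bit $U_z$ for each $z\in\{\pm1\}^k$.

There is one test for each address bit, with $\gamma=2h/k$. There is also a noise-free *cell test* for each $z$. Its value is $Y$ if $\langle z,a\rangle\ge h$, and $U_z$ otherwise. Thus $c=64(\ln k)/k$ and $m=k+2^k$.

**With noise.** Read the address, obtaining $z$, and output the value of cell $z$. The inner product $\langle z,a\rangle$ has mean $2h$, so the error is at most $e^{-h^2/(2k)}=k^{-8}$. Each address test carries at most $\gamma^2$ nats. The leakage is therefore at most $64\ln k+\ln2$.

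**Without noise.** Let $T$ have error at most $1/4$, and put $D=\lfloor h/2\rfloor$. In the null run, every cell $z$ answers $U_z$. All answers are then independent fair bits, and they are independent of $Y$.

During the first $D$ null steps, at most $D$ address bits are known. By Hoeffding's inequality, each cell queried in these steps has $\langle z,a\rangle\ge h$ with probability at most $e^{-(h/2)^2/(2k)}=k^{-2}$. So the real and null runs agree for $D$ steps with probability $1-o(1)$.

A null run that stops earlier is correct with conditional probability $1/2$. Since $T$ is correct with probability at least $3/4$, the null run reaches depth $D$ with probability at least $1/2-o(1)$.

At most $2^{D/2}$ leaves have real probability at least $2^{-D/2}$. The null run visits a depth-$D$ ancestor of one of them with probability at most $2^{-D/2}$. Hence, with probability at least $1/2-o(1)$, the real run ends in a leaf of probability below $2^{-D/2}$. This gives
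$$\mathrm{leak}(T)=\Omega(D)=\Omega\big(c^{-1/2}\log(1/c)\big).\qquad\blacksquare$$
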